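\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Asymptotic Age Region of Multicast Networks with Multiple Update Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source node that multicasts $m$ streams of status updates to $n$ receiver nodes, one update at a time, with link delays that are i.i.d.\ across the nodes. We ask which average ages are achievable by any causal policy. For at-will updates and shifted exponential delays, we find this age region in closed form, up to a factor $1+O(1/n)$ and an additive term of at most half of the longest transmission. For statistically identical streams, round robin with an explicit earliest $k$ threshold minimizes the sum of the ages up to a factor $1+O(1/n)$. For at-will updates and arbitrary delay distributions, we show that the region converges to that of cyclic schedules with fixed deadlines. The two regions differ by a factor of at most $(1+3/\sqrt n)^2$ for every $m$, and the order $1/\sqrt n$ cannot be improved in general. For any two shifted exponential streams, we determine an arc of the limiting Pareto optimal curve exactly. When updates arrive exogenously and are not buffered, the same factor bounds the gain from acknowledgments.
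\end{abstract}

\section{Introduction}
A receiver that follows a remote process is only as well informed as its newest update. If the newest update held at time $t$ was generated at time $u(t)$, the \emph{age of information} is $t-u(t)$. This metric has been analyzed in many queueing and scheduling models, which are surveyed in \cite{Yates21}.

When many receivers want the same updates, the source has to decide how long to wait for the slow ones. Reference \cite{Zhong17} proposes to stop after the earliest $k$ of $n$ deliveries, which keeps the age bounded as $n$ grows. Reference \cite{Buyukates18} carries this over to multihop networks, reference \cite{Li20} adds deadlines, and reference \cite{Lin24} treats feedback-based preemption in a slotted model as a Markov decision process. These works have a single stream. The closest work to ours is that of Buyukates, Soysal and Ulukus \cite{BSU19}, where two streams share the network. The type of each update is drawn independently, and \cite[Theorem~1]{BSU19} gives the two ages under thresholds $k_1$ and $k_2$. The resulting Pareto curve is optimal only within this family of policies, and we are not aware of a matching lower bound over all policies. For a single monitor, references \cite{Gamgam23,Liya24a,Liya24b} replace random ordering of the sources by cyclic ordering. There, the service times and drop probabilities are given, and the schedule does not react to deliveries.

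In this work, we allow any number $m$ of streams and let the source use all acknowledgments to decide what to send, when to stop and when to idle. We begin with the at-will, shifted exponential model of \cite{BSU19}. We find the exact ages of an interleaved schedule, which for $m\ge2$ are strictly smaller than those of \cite{BSU19} for every stream and every choice of parameters (Theorem~\ref{thm1}). We then prove a closed-form lower bound for all causal policies (Theorem~\ref{thm2}). Interleaving meets it up to a factor $1+O(1/n)$ and half of the longest transmission, and the additive term disappears for the sum of the ages of identical streams. Next, for arbitrary delay distributions, we identify the exact limit of the age region, with an error bound of the best possible order (Theorem~\ref{thm3}). This limit is described by cyclic schedules rather than in closed form. For two shifted exponential streams we compute an arc of its Pareto curve (Theorem~\ref{thm4}). Lastly, we treat exogenous arrivals (Theorem~\ref{thm5}).

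Several ideas that we use are known. Ordering by evenly spaced labels comes from fair queueing, and is applied to data broadcast in \cite{Hameed99}. Pricing the use of a shared server is the relaxation of \cite{Whittle88}, and a related age lower bound for unicast traffic appears in \cite{Kadota18}. Open-loop control of large populations is known to be asymptotically optimal over finite horizons \cite{Gast12}. Here, the horizon and the ages are unbounded, and the factor in Theorem~\ref{thm3} depends on nothing but $n$.

\section{System Model and Age Metric}\label{model}
A source node sends updates of types $i=1,\dots,m$ to nodes $j=1,\dots,n$. Update $\ell$ is generated at time $t_\ell$ and is transmitted for a duration $d_\ell$, where $t_\ell+d_\ell\le t_{\ell+1}$. It reaches node $j$ at time $t_\ell+X_{\ell j}$ if $X_{\ell j}\le d_\ell$, and the node acknowledges it at once. Otherwise, the node never gets this update. Given the past, the delays of a type $i$ update are i.i.d.\ with distribution $F_i$ on $(0,\infty)$. In the \emph{shifted exponential} case, $F_i(s)=1-e^{-\lambda_i(s-c_i)}$ for $s\ge c_i$, with $\lambda_i,c_i>0$.

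A policy is \emph{causal} if $t_\ell$ and the type of update $\ell$ are determined by the earlier acknowledgments and the private randomness of the source, and the event $\{d_\ell\le s\}$ is determined by these and the acknowledgments up to time $t_\ell+s$. We assume that a bounded interval contains finitely many updates almost surely. The earliest $k$ rule takes $d_\ell=X_{k:n}$, the $k$th smallest delay. A \emph{deadline} is a deterministic $d_\ell$.

Let $\Delta_{ij}(t)$ be the type $i$ age at node $j$, with $\Delta_{ij}(0)=0$. The average type $i$ age is
\begin{align}
\Delta_i=\limsup_{\tau\to\infty}\frac{B_i(\tau)}{\tau},\quad
B_i(\tau)=\frac1n\sum_{j=1}^nE\int_0^\tau\!\Delta_{ij}(t)dt.
\end{align}
The \emph{age region} $\cR_n$ is the closure of the set of vectors in $\mathbb R^m$ that are componentwise at least $(\Delta_1,\dots,\Delta_m)$ for some causal policy.

We use the following graphical identity throughout. Fix a type $i$, cut any transmission in progress at $\tau$, and let $a_{\ell j}=\Delta_{ij}(t_\ell)$. The \emph{virtual age} of a node is the age it would have if each of its deliveries took place at the generation time. It is a sawtooth made of triangles, and the true age exceeds it by $a_{\ell j}$ during the delay of each delivered update. Summing over the type $i$ updates,
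\begin{align}
\int_0^\tau\!\Delta_{ij}(t)dt=&\sum_\ell \ind\{X_{\ell j}\le d_\ell\}\Big(\frac{a_{\ell j}^2}{2}+a_{\ell j}X_{\ell j}\Big)\nonumber\\
&+\frac{\Delta_{ij}(\tau)^2}{2}.\label{area}
\end{align}

\section{Age Analysis}
\subsection{At-will Update Generation with Interleaved Streams}
Let the delays be shifted exponential. Fix frequencies $p_i>0$ with sum $1$, and draw $U_1,\dots,U_m$ independently and uniformly from $(0,1)$. Give the type $i$ updates the labels $(\ell+U_i)/p_i$, $\ell=0,1,\dots$. The \emph{interleaved schedule} sends the updates in increasing order of their labels, without idling.

Type $i$ uses either a threshold $k_i$ or a deadline $d_i>c_i$. Let $y_i$ and $\sigma_i^2$ be the mean and variance of its duration, $q_i$ the probability that a given node receives it, and $\mu_i$ the mean delay given reception. With a threshold, $q_i=k_i/n$ and $\mu_i=k_i^{-1}\sum_{k\le k_i}E[X_{k:n}]$. We write
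\begin{align}
\bar y=\sum_rp_ry_r,\qquad T_i=\frac{\bar y}{p_i},\qquad \rho_i=\frac{y_i}{T_i},
\end{align}
so that $T_i$ is the mean spacing of the type $i$ updates and $\rho_i$ is their share of time. In this notation, the age in \cite[Theorem~1]{BSU19}, where the types are i.i.d.\ with probabilities $p_i$, is
\begin{align}
\Delta_i^{\rm iid}=\mu_i+\frac{T_i}{q_i}-y_i+\frac{\sum_rp_r(\sigma_r^2+y_r^2)}{2\bar y}.\label{iid}
\end{align}
This is stated there for $m=2$. Its derivation uses only two moments of the duration of the other type, so it covers $m>2$ once the types other than $i$ are merged.

Let $M_i$ be geometric on $\{1,2,\dots\}$ with parameter $q_i$, and let $f(u)=(u-\lfloor u\rfloor)(1-u+\lfloor u\rfloor)$. The next theorem gives the ages under interleaving.

\begin{theorem}\label{thm1}
For shifted exponential delays, the interleaved schedule has
\begin{align}
\Delta_i&=\mu_i+T_i\Big(\frac1{q_i}-\frac12\Big)+\frac{\sum_rp_r\sigma_r^2}{2\bar y}+J_i,\label{exact}\\
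J_i&=\frac{q_i}{2T_i}\sum_{r\ne i}y_r^2\,E\Big[f\Big(\frac{M_ip_r}{p_i}\Big)\Big]\nonumber\\
&\le\sum_{r\ne i}\min\Big\{\frac{\rho_ry_r}{2},\frac{q_iy_r^2}{8T_i}\Big\}.\label{jitter}
\end{align}
In particular, for all $n$ and the same thresholds and frequencies,
\begin{align}
\Delta_i\le\Delta_i^{\rm iid}-\tfrac12T_i(1-\rho_i)^2,\qquad i=1,\dots,m.\label{gain}
\end{align}
\end{theorem}
\begin{Proof}
Fix a node. Whether it receives an update is independent of the duration of that update, since ranks are independent of order statistics. Consider its age $a$ when the $\ell$th type $i$ update is generated, as $\ell\to\infty$. The last type $i$ update that it received lies $M_i$ type $i$ updates back. Given $M_i$ and $U_i$, the numbers of updates of the types $r\ne i$ in between are independent. The number for type $r$ counts the points of a uniformly shifted grid in an interval, so it has mean $M_ip_r/p_i$ and variance $f(M_ip_r/p_i)$. Hence $E[a|M_i]=M_iT_i$ and
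\begin{align}
Var[a|M_i]=\frac{M_i}{p_i}\sum_rp_r\sigma_r^2+\sum_{r\ne i}y_r^2f\Big(\frac{M_ip_r}{p_i}\Big).
\end{align}
By (\ref{area}), the expected area per type $i$ update tends to $q_i(E[a^2]/2+\mu_iE[a])$.

Given $U_1,\dots,U_m$, the generation time of the $\ell$th type $i$ update has mean $\ell T_i+O(1)$ and is a sum of $O(\ell)$ independent durations with all moments finite. The probability that it deviates from $\ell T_i$ by a fixed fraction thus decays faster than any power of $\ell$. As the area up to time $t$ is at most $t^2/2$, such deviations are negligible, and $\Delta_i$ is the limiting area per update divided by $T_i$. Inserting $E[M_i]=1/q_i$ and $E[M_i^2]=(2-q_i)/q_i^2$ gives (\ref{exact}).

The bound (\ref{jitter}) follows from $f(u)\le\min\{u,1/4\}$. Subtracting (\ref{exact}) from (\ref{iid}) and using the first bound in (\ref{jitter}) leaves at least $T_i/2-y_i+\rho_iy_i/2$, which gives (\ref{gain}).
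\end{Proof}

For $m=2$ and rational $p_1/p_2$, (\ref{exact}) is the multicast counterpart of the single-monitor formula \cite[eq.~(14)]{Liya24a} for an evenly spread pattern. We next show that no policy can do much better than (\ref{exact}).

\subsection{At-will Update Generation with Any Causal Policy}\label{converse}
Consider one shifted exponential type and drop its index. For $x>0$, define
\begin{align}
d(x)&=c+\frac x\lambda,\quad \mu(x)=c+\frac1\lambda\Big(1-\frac{x}{e^x-1}\Big),\nonumber\\
q(x)&=1-e^{-x},\quad \psi(x)=d(x)\Big(\frac1{q(x)}-\frac12\Big).
\end{align}
The deadline $d(x)$ has reception probability $q(x)$ and mean delay $\mu(x)$. For a share $\rho\in(0,1]$, let $x_\rho$ be the unique positive root of
\begin{align}
\sinh x-x+\rho\,(x-1+e^{-x})=\lambda c,\label{root}
\end{align}
whose left side increases from $0$ to $\infty$, and let
\begin{align}
D(\rho)=\mu(x_\rho)+\frac{\psi(x_\rho)}{\rho}.\label{D}
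\end{align}
We set $\theta=\psi(x_\rho)/\rho^2$, which will serve as a price for transmission time, and $g=D(\rho)+\theta\rho$.

\begin{lemma}\label{lem1}
For all $b\ge0$ and $x\ge0$,
\begin{align}
\Phi(b,x)=\theta d(x)+\frac{b^2}{2}(1-e^{-2x})+bq(x)(\mu(x)-g)\label{Phi}
\end{align}
is nonnegative. It vanishes only at $x=x_\rho$, $bq(x)=d(x)/\rho$.
\end{lemma}
\begin{Proof}
Rescale time so that $\lambda=1$. If $b=0$ or $x=0$, then $\Phi=\theta d>0$. Otherwise, with $v=bq$,
\begin{align}
\Phi=\theta d+\frac{v^2\psi}{d}+v(\mu-g)\ge v\big(\mu+2\sqrt{\theta\psi}-g\big),
\end{align}
with equality only if $v=d\sqrt{\theta/\psi}$. Since $\psi=\frac12(c+x)\coth\frac x2$,
\begin{align}
\mu'=\frac{x-1+e^{-x}}{4\sinh^2(x/2)},\qquad \psi'=\frac{\sinh x-x-c}{4\sinh^2(x/2)}.\label{deriv}
\end{align}
Thus, the derivative of $\mu+2\sqrt{\theta\psi}$ has the sign of
\begin{align}
(x-1+e^{-x})\sqrt{\psi}-\sqrt\theta\,(c+x-\sinh x).\label{sign}
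\end{align}
The square of the first term is the product of the positive increasing functions $(x-1+e^{-x})/x$, $\frac x2\coth\frac x2$ and $(x-1+e^{-x})(c+x)$. Hence (\ref{sign}) is strictly increasing, and by (\ref{root}) it vanishes at $x_\rho$. So $\mu+2\sqrt{\theta\psi}$ has its only minimum at $x_\rho$, where it equals $\mu+2\psi/\rho=g$.
\end{Proof}

To handle feedback, we change the clock within each transmission. This step and Lemma~\ref{lem2} hold for any delay distribution $F$. Let $H(s)=-\log(1-F(s))$ and $Q(x)=\inf\{s:H(s)\ge x\}$. The delays of an update can be written as $X_j=Q(\xi_j)$ with i.i.d.\ unit exponentials $\xi_j$. If the duration is $d$, node $j$ receives the update exactly when $\xi_j\le h$, where $h=H(d)\le\infty$. By causality, the event $\{h<x\}=\{d<Q(x)\}$ depends only on the past and on those $\xi_j$ that are below $x$. Since each waiting node is reached at unit rate on this clock, the compensation formula \cite{Bremaud81} gives
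\begin{align}
E\big[\ind\{\xi_j\le h\}\phi(\xi_j)\big]=E\int_0^h\ind\{\xi_j>x\}\phi(x)dx\label{comp}
\end{align}
for every nonnegative predictable process $\phi$.

Fix a causal policy, a type and a horizon $\tau$. We may assume that at most $K$ updates are sent before $\tau$. Our bounds do not depend on $K$, and all areas are at most $\tau^2/2$, so the general case follows by bounded convergence. We add a \emph{closing update} at time $\tau$ with $d=0$, $h=\infty$ and $Q\equiv0$, which accounts for the last term of (\ref{area}). For each update $\ell$ of the fixed type, let $z_j=a_{\ell j}/n$ and
\begin{align}
Z(x)=\sum_jz_j\ind\{\xi_j>x\},\quad S(x)=\sum_jz_j^2\ind\{\xi_j>x\}.
\end{align}
We write $\av{\phi}=E\sum_\ell\int_0^{h_\ell}\phi_\ell(x)dx$, where the sum includes the closing update. Let $B=B_i(\tau)$, and let $B^\circ\le B$ be the same expected area for the virtual ages.

\begin{lemma}\label{lem2}
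We have $\av{Z}=\tau$ and
\begin{align}
B=B^\circ+\av{QZ},\qquad B^\circ=\frac n2\av{S}=\av{Z^2}-\frac12\av{S}.\label{ident}
\end{align}
Further, suppose that a deterministic function $\omega\ge0$ satisfies $\int_0^t\omega(x)e^{-x}dx\le C(1-e^{-t})$ for all $t$. Then, for each update,
\begin{align}
E\int_0^h\omega S\,dx\le C\,E\int_0^hS\,dx.\label{weight}
\end{align}
\end{lemma}
\begin{Proof}
At each node, the ages $a_{\ell j}$ of the received updates add up to $\tau$. Together with (\ref{area}) and (\ref{comp}), this gives all the identities except the last one. The node average of the virtual ages starts and ends at $0$, grows at unit slope, and drops at $t_\ell$ from $Z(0)$ to $Z(h)$. The area under it is therefore $\frac12\sum_\ell(Z(0)^2-Z(h)^2)$. A delivery to node $j$ lowers $Z^2/2$ by $z_jZ-z_j^2/2$, so (\ref{comp}) gives $B^\circ=\av{Z^2}-\av{S}/2$.

Given the past, $e^xPr[h\ge x,\xi_j>x]$ is nonincreasing in $x$, because $\xi_j$ is memoryless. It is thus a mixture of indicators of intervals that start at $0$. Applying the assumption on $\omega$ to each interval, and summing with the weights $z_j^2$, proves (\ref{weight}).
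\end{Proof}

We now state the lower bound. Here, $D_i$ is the function (\ref{D}) for the parameters $(\lambda_i,c_i)$.

\begin{theorem}\label{thm2}
Let the delays be shifted exponential, and let $m,n\ge1$. For every causal policy with finite ages, there are shares $\rho_i>0$ with $\sum_i\rho_i=1$ such that
\begin{align}
\Delta_i\ge\frac{D_i(\rho_i)}{1+(3\lambda_ic_i+10)/n},\qquad i=1,\dots,m.\label{lower}
\end{align}
\end{theorem}
\begin{Proof}
Fix a type and any $\rho\in(0,1]$, and rescale time so that $\lambda=1$. Then $Q(x)=c+x$. Put $G=g-c$ and $\kappa=G^2/\theta$. We first bound $\kappa$. Let $\nu=\mu-c$, so that $0<\nu<1\le\psi$. With all functions evaluated at $x_\rho$,
\begin{align}
\kappa=\frac{(2\psi+\rho\nu)^2}{\psi}\le4(\psi+\rho\nu)+1.
\end{align}
By (\ref{root}) and (\ref{deriv}), $x_\rho$ minimizes $\psi+\rho\nu$. This sum is therefore at most $\psi(2)+\nu(2)=2+\frac c2\coth1$, and $4\le\kappa\le3c+9$.

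Let $\Lambda(z,x)=\theta+z^2+(x-G)z$, so that $\Phi(b,x)=\theta c+\int_0^x\Lambda(be^{-u},u)du$. With $L=\log\kappa$, define for $z\ge0$
\begin{align}
V(z,x)=\begin{cases}\Phi(ze^x,x),&x<L\\ \frac\kappa2\,(z-G/\kappa)_+^2,&x\ge L.\end{cases}
\end{align}
This function has four properties.

(a) $V\ge0$ by Lemma~\ref{lem1}, and $V(z,0)=\theta c$.

(b) $V$ does not jump upward at $x=L$. Indeed, $\Phi(\kappa z,L)$ is a quadratic in $z$ with leading coefficient $(\kappa^2-1)/2\ge\kappa/2$. Its vertex is at $(g-\mu(L))/(\kappa+1)$, which lies in $[0,G/\kappa]$ because $c<\mu(L)<c+1<g$. Its value at the vertex is nonnegative by Lemma~\ref{lem1}.

(c) $\partial_xV-z\,\partial_zV\le\Lambda$ for $x\ne L$. For $x<L$ this is an equality. For $x>L$, since $G/\kappa=\theta/G$, the left side is $-\kappa z(z-G/\kappa)_+\le-G(z-\theta/G)_+\le\theta-Gz\le\Lambda$.

(d) $\partial_zV$ is Lipschitz in $z$ with constant $\omega(x)-1$, where $\omega(x)=e^{2x}$ for $x<L$ and $\omega(x)=1+\kappa$ for $x\ge L$. This $\omega$ meets the condition of Lemma~\ref{lem2} with $C=1+\kappa$, since $\int_0^te^xdx=e^t(1-e^{-t})$.

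Consider an update other than the closing one. By (d), a delivery to node $j$ changes $V(Z(x),x)$ by at most $-z_j\partial_zV+(\omega-1)z_j^2/2$. From (b), (c) and (\ref{comp}),
\begin{align}
E[V(Z(h),h)]-\theta c\le E\int_0^h\Big(\Lambda(Z,x)+\frac{\omega-1}{2}S\Big)dx.
\end{align}
By (a), the left side is at least $-\theta c\,Pr[h>0]$. The duration of the update satisfies $d\ge c\ind\{h>0\}+h$. Using (\ref{weight}), we get
\begin{align}
&E\Big[\theta d+\int_0^h\Big(Z^2-\frac S2+(Q-g)Z\Big)dx\Big]\nonumber\\
&\qquad\qquad\ge-\frac{1+\kappa}{2}\,E\int_0^hS\,dx.\label{one}
\end{align}
For the closing update, the left side of (\ref{one}) equals $E[Z(0)^2/2-gZ(0)]\ge-g^2/2$. Let $\beta(\tau)$ be the expected time spent on this type up to $\tau$. Summing over the updates and using Lemma~\ref{lem2},
\begin{align}
\Big(1+\frac{1+\kappa}{n}\Big)\frac{B}{\tau}\ge D(\rho)+\theta\Big(\rho-\frac{\beta(\tau)}{\tau}\Big)-\frac{g^2}{2\tau}.\label{price}
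\end{align}

Let $\tau\to\infty$ along a sequence on which $\beta_i(\tau)/\tau$ converges for all types $i$. The limits add up to at most $1$, so there are $\rho_i$ with sum $1$ that are at least these limits. If $\rho_i=0$, then (\ref{price}) with $\rho\downarrow0$ gives $\Delta_i=\infty$, since $D(\rho)\ge1/\rho$. Hence $\rho_i>0$, and (\ref{price}) with $\rho=\rho_i$ gives (\ref{lower}).
\end{Proof}

Combining the two theorems describes the age region from both sides.

\begin{corollary}\label{cor1}
Let the delays be shifted exponential. Given shares $\rho_i>0$ with sum $1$, let $x_i$ solve (\ref{root}) for type $i$, and let $d_i=c_i+x_i/\lambda_i$. For every $n$, interleaving with the deadlines $d_i$ and frequencies $p_i\propto\rho_i/d_i$ achieves
\begin{align}
\Delta_i\le D_i(\rho_i)+\frac12\sum_{r\ne i}\rho_rd_r.\label{upper}
\end{align}
For fixed parameters, the thresholds $k_i=\lceil(1-e^{-x_i})n\rceil$ achieve the same ages up to $O(1/n)$. If all streams have the same $(\lambda,c)$, the infimum $\Delta^*$ of $\frac1m\sum_i\Delta_i$ over all causal policies satisfies
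\begin{align}
\frac{D(1/m)}{1+(3\lambda c+10)/n}\le\Delta^*\le D(1/m),\label{sym}
\end{align}
and round robin with the deadline $d(x_{1/m})$ attains the right side.
\end{corollary}
\begin{Proof}
With deadlines, $\sigma_i=0$ and $T_i=d_i/\rho_i$, so (\ref{exact}) reads $\Delta_i=D_i(\rho_i)+J_i$, and (\ref{jitter}) gives (\ref{upper}). With a threshold $k$, the duration is $c$ plus independent exponentials with rates $\lambda j$, $n-k<j\le n$, and the mean delay given reception is $c+1/\lambda-(n-k)(y-c)/k$. Hence $y_i$, $\sigma_i^2$, $q_i$ and $\mu_i$ are within $O(1/n)$ of their values under the deadlines, and (\ref{exact}) is smooth in these quantities. For identical streams and $\rho_i=1/m$, the schedule is round robin and $J_i=0$. The lower bound in (\ref{sym}) is the average of (\ref{price}) over the types, with $\rho=1/m$.
\end{Proof}

By (\ref{root}), each $d_r$ is bounded in terms of $(\lambda_r,c_r)$ alone, whereas $D_i(\rho_i)\ge d_i/(2\rho_i)$. The relative gap in (\ref{upper}) is thus at most $\rho_i\max_rd_r/d_i$, which is small when many comparable streams share the network. When $m=1$, (\ref{root}) becomes $\cosh x=1+\lambda c$ and returns the threshold of \cite{Zhong17}. For two identical streams, (\ref{root}) and (\ref{D}) simplify to
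\begin{align}
D(1/2)=\frac{1+e^x}{\lambda},\qquad\text{where } e^x=1+x+2\lambda c.
\end{align}
In the example of \cite{BSU19}, where $(\lambda,c)=(1,1)$, the optimum for large $n$ is therefore about $5.51$, reached with $k\approx0.778n$. In comparison, (\ref{iid}) with $p_1=p_2$ and the best common threshold gives about $6.68$. The ratio can come arbitrarily close to $2$. For identical streams, (\ref{iid}) gives $\Delta_i^{\rm iid}\ge c+y_i(1/\rho_i-1)\ge c/\rho_i$, so the average over the streams is at least $mc$, while $D(1/m)\to(1+m/2)c$ as $\lambda\to\infty$.

\subsection{At-will Update Generation with Arbitrary Link Delays}
We now let $F_1,\dots,F_m$ be arbitrary, and remove the additive gap at the cost of a less explicit description. A \emph{cyclic schedule} repeats a finite deterministic list of generation times, types and deadlines with some period $P$, such that each type can be received. Number the type $i$ updates consecutively, and let $q_\ell=F_i(d_\ell)$. The mean age $b_\ell$ of a node at time $t_\ell$ obeys
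\begin{align}
b_{\ell+1}=(1-q_\ell)b_\ell+t_{\ell+1}-t_\ell,\label{rec}
\end{align}
and converges to the unique periodic solution of this recursion. The mean virtual age grows at unit slope and drops from $b_\ell$ to $(1-q_\ell)b_\ell$ at $t_\ell$. Summing over one period, we obtain $P=\sum_\ell b_\ell q_\ell$ and
\begin{align}
\Delta_i=\frac1P\sum_\ell\Big(b_\ell^2q_\ell\Big(1-\frac{q_\ell}{2}\Big)+b_\ell\int_{(0,d_\ell]}s\,dF_i(s)\Big).\label{cyc}
\end{align}
Let $\cR$ be the closure of the set of vectors that are componentwise at least the vector (\ref{cyc}) of some cyclic schedule. This set does not depend on $n$. The following theorem shows that it is the limit of the age region.

\begin{theorem}\label{thm3}
For all $m,n\ge1$ and all delay distributions,
\begin{align}
\cR\subseteq\cR_n\subseteq\gamma_n^{-1}\cR,\qquad \gamma_n=\Big(1+\frac{3}{\sqrt n}\Big)^2.
\end{align}
\end{theorem}
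\begin{Proof}
Cyclic schedules are causal, which gives the first inclusion. For the second, run a causal policy with finite ages up to time $\tau$, and record its generation times, types and durations. Let $A_i$ be the mean type $i$ area, given this record, of an extra node with independent delays and initial age $0$. We first prove
\begin{align}
E[A_i]\le\gamma_nB_i(\tau).\label{copy}
\end{align}

Fix the type and use the notation of Lemma~\ref{lem2}. Given the record, the mean ages $b_\ell$ of the extra node satisfy (\ref{rec}), with $1-q_\ell=e^{-h_\ell}$. Put $\tilde Z(x)=b_\ell e^{-x}$ and $\varepsilon=\tilde Z-Z$. The computation that led to (\ref{cyc}) gives
\begin{align}
E[A_i]=\av{\tilde Z^2}+\av{Q\tilde Z}=\av{\tilde Z^2}+\av{QZ}+\av{Q\varepsilon}.\label{A}
\end{align}
Between deliveries, $\varepsilon$ has derivative $-\tilde Z$, and a delivery to node $j$ raises it by $z_j$. The drift of $\varepsilon^2$ is thus $-2\varepsilon\tilde Z+2\varepsilon Z+S=S-2\varepsilon^2$. For $\alpha\in\{0,1/2\}$, (\ref{comp}) gives
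\begin{align}
E\big[e^{\alpha h}\varepsilon(h)^2-\varepsilon(0)^2\big]=E\!\int_0^h\!e^{\alpha x}\big(S-(2-\alpha)\varepsilon^2\big)dx.\label{drift}
\end{align}
If $h=\infty$, the term $e^{\alpha h}\varepsilon(h)^2$ is read as its limit $0$. Passing to this limit is justified because $e^{\alpha x}\varepsilon(x)^2\le\tau^2e^{\alpha\max_j\xi_j}$, which is integrable.

The error $\varepsilon$ starts at $0$, and $\varepsilon_{\ell+1}(0)=\varepsilon_\ell(h_\ell)$, since $Z$ and $\tilde Z$ both grow by $t_{\ell+1}-t_\ell$ between updates. As $e^{\alpha h}\ge1$, the left sides of (\ref{drift}) have a nonnegative sum. Hence $(2-\alpha)\av{e^{\alpha x}\varepsilon^2}\le\av{e^{\alpha x}S}$. The weight $e^{x/2}$ meets the condition of Lemma~\ref{lem2} with $C=2$, and $\av{S}=2B^\circ/n$. Thus,
\begin{align}
\av{\varepsilon^2}\le\frac{B^\circ}{n},\qquad\av{e^{x/2}\varepsilon^2}\le\frac{8B^\circ}{3n}.
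\end{align}
Since $\av{Z^2}=(1+1/n)B^\circ$, the triangle inequality gives
\begin{align}
\av{\tilde Z^2}\le\frac{(\sqrt{n+1}+1)^2}{n}B^\circ\le\Big(1+\frac2{\sqrt n}+\frac3n\Big)B^\circ.\label{A1}
\end{align}
Next, $Q(x)\le d_\ell$ for $x\le h_\ell$. Also, $E\sum_\ell d_\ell^2\le2B^\circ$, because every virtual age is at least $t-t_\ell$ while update $\ell$ is transmitted. Therefore $\av{e^{-x/2}Q^2}\le4B^\circ$, and by the Cauchy--Schwarz inequality,
\begin{align}
\av{Q\varepsilon}\le\av{e^{-x/2}Q^2}^{1/2}\av{e^{x/2}\varepsilon^2}^{1/2}\le\frac{4B^\circ}{\sqrt n}.\label{A2}
\end{align}
Inserting (\ref{A1}) and (\ref{A2}) into (\ref{A}) and using (\ref{ident}) proves (\ref{copy}).

It remains to build one cyclic schedule. By the law of large numbers, there are finitely many records over which the average of $A_i$ is at most $E[A_i]+1$ for all $i$. Before each record, place a preamble that sends each type $\lceil2\log_2\tau\rceil$ times, with a median of its delay as the deadline. The preamble has length $s=O(\log\tau)$, and a node misses all its updates of a given type with probability at most $\tau^{-2}$. Play the preambles and records in turn, periodically.

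If the mean age is $b$ at the end of a preamble, it is at most $s+\tau^{-2}(b+\tau)$ at the end of the next one. For large $\tau$, each record thus starts with mean age at most $s+1$. This inherited age adds to the area only until the first delivery in the record, or until its end. The mean of this time is at most $\sqrt{2A_i}$, since half of its square is part of the area counted in $A_i$. Likewise, by (\ref{area}), the mean age at the end of the record is at most $s+1+\sqrt{2A_i}$. The record and the next preamble therefore have mean area at most
\begin{align}
A_i+(2s+1)\big(\sqrt{2A_i}+s\big).
\end{align}
Since $E[A_i]=O(\tau)$, Jensen's inequality bounds the average over the records by $\gamma_nB_i(\tau)+O(\sqrt\tau\log\tau)$. Dividing by $\tau$ and letting $\tau\to\infty$ shows that $\gamma_n(\Delta_1,\dots,\Delta_m)\in\cR$.
\end{Proof}

In view of (\ref{sym}), one might expect $\gamma_n$ to be replaceable by $1+O(1/n)$. This fails for general delays.

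\begin{lemma}\label{lem3}
Let the type $1$ delay be uniform on $\{1,2\}$, and let the other types, if any, be arbitrary. If $\cR_n\subseteq\gamma^{-1}\cR$, then $\gamma\ge1+1/(45\sqrt n)$.
\end{lemma}
\begin{Proof}
For type $1$, any cyclic schedule splits into updates of length $1$, updates of length $2$, and intervals without deliveries. Starting from mean age $b$, these pieces have length $u$, mean area $A$ and final mean age $b'$ given by
\begin{align}
(u,A,b')=\;&(1,\,b+\tfrac12,\,\tfrac b2+1),\quad(2,\,\tfrac32b+2,\,2),\nonumber\\
&(u,\,bu+\tfrac12u^2,\,b+u),
\end{align}
respectively. Each piece preserves $b\ge2$, so this bound holds for the periodic solution. Then $A+\frac32(b'-b)\ge\frac52u$ in all three cases. Summing over a period gives $\Delta_1\ge5/2$ on $\cR$.

Now use feedback. When all type $1$ ages equal $2$, send an update, and let $W$ be the fraction of nodes that have it after one time unit. If $W\le1/2$, continue for one more unit. Otherwise, stop and send a new update for two units. Either way, all ages return to $2$. Given $W$, the round has length $2$ and mean area $6-2W$ in the first case, and length $3$ and mean area $9-3W$ in the second. Its area minus $5/2$ times its length thus has mean
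\begin{align}
E[1-2W]-\tfrac12E(2W-1)_+=-\tfrac14E|2W-1|.
\end{align}
The second and fourth moments of $2W-1$ are $1/n$ and at most $3/n^2$, so $E|2W-1|\ge1/\sqrt{3n}$ by H\"older's inequality. The mean length of a round is at most $5/2$, and hence repeating it gives $\Delta_1\le5/2-1/(18\sqrt n)$. Finally, after every $N$ rounds, send each other type once with a median deadline, followed by a type $1$ update of length $2$. All ages are then finite, and $\Delta_1$ changes by $O(1/N)$. Letting $N\to\infty$ proves the claim.
\end{Proof}

\subsection{Pareto Optimal Curve for Two Streams}
We return to the two shifted exponential streams of \cite{BSU19} and solve the optimization over $\cR$ on an arc. For $|\eta|<\min\{c_1,c_2\}$, let $c_1^\eta=c_1+\eta$ and $c_2^\eta=c_2-\eta$. Choose $\rho_1+\rho_2=1$ such that the roots $x_i$ of (\ref{root}) for $(\lambda_i,c_i^\eta,\rho_i)$ satisfy
\begin{align}
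\frac{c_1^\eta+x_1/\lambda_1}{\rho_1}=\frac{c_2^\eta+x_2/\lambda_2}{\rho_2}=T.\label{balance}
\end{align}
Each ratio is continuous and strictly decreasing in its share, and is unbounded near $0$. So the solution is unique and continuous in $\eta$. Since $\rho_1+\rho_2=1$, we have $T=d_1+d_2$, where $d_i=c_i+x_i/\lambda_i$. By Theorem~\ref{thm1}, alternating the two types with the deadlines $d_1$ and $d_2$ yields
\begin{align}
\Delta_i^\eta=c_i+\frac1{\lambda_i}\Big(1-\frac{x_i}{e^{x_i}-1}\Big)+\frac T2\coth\frac{x_i}{2}.\label{arc}
\end{align}
Let $\theta_i$ and $\Phi_i$ be the price and the function of Lemma~\ref{lem1} for $(\lambda_i,c_i^\eta,\rho_i)$.

\begin{theorem}\label{thm4}
For any two shifted exponential streams, there is an $\eta_0>0$ such that, for $|\eta|<\eta_0$, the point $(\Delta_1^\eta,\Delta_2^\eta)$ minimizes $\Delta_1/\theta_1+\Delta_2/\theta_2$ over $\cR$. These points are distinct and form an arc of the Pareto optimal curve of $\cR$.
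\end{theorem}
\begin{Proof}
Take a cyclic schedule, and regard the type $i$ updates with deadlines at most $c_i$ as idle time. Let one period contain idle time $I$ and $N_i$ remaining updates of type $i$. Give such an update the \emph{excess} $\Phi_i(b_\ell,\lambda_i(d_\ell-c_i))/\theta_i\ge0$, and let $\Sigma$ be the total excess in a period. Replacing $c_i$ by $c_i^\eta$ moves $\mu$ and $D$ in Lemma~\ref{lem1} by the same amount, so that $\mu(x)-g$ in $\Phi_i$ equals the true mean delay minus $\Delta_i^\eta+\theta_i\rho_i$. Summing (\ref{Phi}) with the help of (\ref{cyc}) and $P=\sum_\ell b_\ell q_\ell$ gives
\begin{align}
P\sum_{i=1}^2\frac{\Delta_i-\Delta_i^\eta}{\theta_i}=I+\Sigma-\eta(N_1-N_2).\label{excess}
\end{align}

We claim that there is a $\delta>0$ with the following property for all small $|\eta|$. If two successive updates have the same type, their excesses and the idle time between them add up to at least $\delta$. Otherwise, there is a sequence of such pairs, all of one type $i$, along which $\eta$ and this sum tend to $0$. With $v=bq(x)\le b$, (\ref{Phi}) gives $\Phi\ge\theta d(x)+bv/2-gv$. Hence, for both updates, $v$ stays away from $0$, and $b$ and $x$ stay bounded. By continuity and Lemma~\ref{lem1}, both pairs $(b,x)$ tend to the unique zero of $\Phi_i$ at $\eta=0$, where $bq(x)=T$. In the limit, (\ref{rec}) gives $T=d_i$, which contradicts $T=d_1+d_2$.

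A period has at least $|N_1-N_2|$ such pairs, counted cyclically, and each update is in at most two of them. Thus $I+\Sigma\ge\delta|N_1-N_2|/2$, and (\ref{excess}) is nonnegative once $|\eta|\le\delta/2$. This proves optimality, and Pareto optimality follows as the weights are positive.

Suppose that $\eta$ and $\eta'$ give the same point. Applying (\ref{excess}) to the alternating schedule of $\eta'$ gives $\Sigma=0$, so by Lemma~\ref{lem1} both have the same $x_1$, $x_2$ and $T$. With $\rho_1$ taken from (\ref{balance}), equation (\ref{root}) for type $1$ is linear in $\eta$, with coefficient $\lambda_1-(x_1-1+e^{-x_1})/T>0$. Hence $\eta=\eta'$.
\end{Proof}

The proof does not quantify $\eta_0$. Outside this arc we have no exact closed form, and the curve is located by Theorem~\ref{thm2} and Corollary~\ref{cor1}.

\subsection{Exogenous Update Arrivals}
Finally, let the updates arrive according to a marked point process that is independent of the delays and has finitely many points in bounded intervals. The Poisson arrivals of \cite{BSU19} are a special case. There is no buffer, so an arrival either enters service at once, possibly ending the current transmission, or is dropped. Policies may now also use the past arrivals.

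\begin{theorem}\label{thm5}
Consider exogenous arrivals without a buffer and arbitrary delay distributions. For every causal policy for $n$ nodes, with ages $\Delta_i$, there is a causal policy that uses no acknowledgments and has ages at most $\gamma_n\Delta_i$ for all $i$, whatever the number of nodes it serves. For shifted exponential delays, Theorem~\ref{thm2} also remains valid.
\end{theorem}
\begin{Proof}
Regard the arrival process as part of the private randomness of the source. The given policy is then causal in the sense of Section~\ref{model}, so Theorem~\ref{thm2} and (\ref{copy}) apply to it. The new policy observes the real arrivals, draws the delays of $n$ simulated nodes, and runs the given policy on their acknowledgments. Each real node then plays the role of the extra node in (\ref{copy}). Dividing (\ref{copy}) by $\tau$ and letting $\tau\to\infty$ completes the proof.
\end{Proof}

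Thus, with exogenous arrivals as well, the age region is within the factor $\gamma_n$ of a region that does not depend on $n$, namely that of the policies without acknowledgments.

\end{document}
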